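# The Exact Price of Local Privacy in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal asymptotic regret of a stochastic multi-armed bandit under $\epsilon$-local differential privacy, leading constant included, when the learner designs the corruption of the rewards. The result holds for every $\epsilon$ and covers bounded, heavy-tailed and parametric rewards. The lower bound applies even when users may be questioned repeatedly. For $\epsilon\le\log 2$ we evaluate the constant for bounded and for Gaussian rewards. To do so, we prove that one randomized bit maximizes the Kullback-Leibler divergence between privatized distributions, for every pair of distributions, if and only if $\epsilon\le\log2$. Any corruption fixed in advance loses an unbounded factor. Finally, the known factor $\epsilon^{-2}$ depends on the learner seeing which arm was played. If the user's device hides the arm, the optimal coefficient of $\log T$, which we also determine, is of order $\epsilon^{-1}$.

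**Keywords:** multi-armed bandits, local privacy, asymptotic optimality, randomized response

## 1. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of several arms and collects a random reward from it. When the rewards are observed, the cost of learning is known exactly. The regret grows like $\log T$, with a coefficient found by Lai and Robbins (1985) for parametric rewards, and by Burnetas and Katehakis (1996) and Honda and Takemura (2010) for richer models.

In a recommender system, a reward is a click, a viewing time or an amount spent, and users may not trust the learner with it. *Local privacy* lets each user corrupt her reward before sending it. Gajane, Urvoy and Kaufmann (2018) introduced this constraint to bandits. They found the optimal coefficient for Bernoulli rewards under a given corruption, such as randomized response (Warner, 1965). Later work obtained lower bounds (Basu et al., 2019) and order-optimal rates for bounded rewards (Ren et al., 2020) and heavy-tailed rewards (Tao et al., 2022). In all these results the coefficient of $\log T$ scales as $\epsilon^{-2}$. Azize et al. (2025) identified the constant for Bernoulli rewards when the learner is trusted.

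To our knowledge, the basic question has remained open: what is the smallest regret compatible with local privacy? It asks for an optimization over the corruption as well as over the arms, and the best corruption depends on the unknown reward distribution. We answer it with matching bounds and evaluate the answer in the standard models.

The answer depends on who sees the arm. Under randomized response, a user reports the truth with probability about $\epsilon/2$ and otherwise sends a fair coin. If her device selects the item, it can decide between these two cases *before* acting. When it is going to send the fair coin, it has no reason to explore and can show the best known item. The learner receives messages with the same law, and exploration costs about $\epsilon/2$ times as much. We prove that this saving is the best possible for Bernoulli rewards, and we find its counterpart for general rewards.

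Our general bounds follow the approach to sequential design of Chernoff (1959), Graves and Lai (1997) and Dong and Ma (2023), here applied to the infinite-dimensional set of all private mechanisms. Learning the mechanism from a pilot sample appears in Steinberger (2024) for parametric estimation.

Section 2 defines the problem. Section 3 states the lower bound and Section 4 gives the algorithms. Section 5 evaluates the constant and describes the optimal corruption. Section 6 proves the lower bound and outlines the other main arguments, which are completed in the appendices.

## 2. The Locally Private Bandit Problem

Rewards lie in a closed set $\mathcal X\subset\mathbb R$. A *model* $\mathcal D$ is a known set of distributions on $\mathcal X$. We write $m(\nu)$ for the mean of $\nu$, and set $\mathcal D_\mu=\{\nu\in\mathcal D:m(\nu)\ge\mu\}$ and $\mu_{\max}=\sup_{\mathcal D}m$. We make two assumptions.

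* **(A1)** $\mathcal D$ is weakly closed and uniformly integrable. It is then weakly compact, and $m$ is continuous on it.
* **(A2)** For $\mu<\mu_{\max}$, $\ \sup_{\nu\in\mathcal D_\mu}\inf_{\nu'\in\mathcal D_{\mu'}}\mathrm{TV}(\nu,\nu')\to0$ as $\mu'\downarrow\mu$.

For convex models (A2) is automatic, by mixing with a distribution of mean $\mu_{\max}$. Examples are all distributions on $[0,1]$, and all distributions with $\mathbb E|X|^p\le B$ for given $p>1$ and $B$. Both assumptions also hold for one-parameter exponential families with mean in a compact interval.

A problem is a list $(\nu_1,\dots,\nu_K)\in\mathcal D^K$, with means $\mu_a$, best mean $\mu^*$ and gaps $\Delta_a=\mu^*-\mu_a$. The data of user $t$ is a table $(X_{t,a})_{a\le K}$ with $X_{t,a}\sim\nu_a$, all entries being independent. She plays one arm $A_t$ and receives $X_{t,A_t}$. If $N_a(T)$ counts the plays of arm $a$, then
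$$\mathrm{Regret}_T=\sum_a\Delta_a\,\mathbb E[N_a(T)].$$

**Protocols.** The learner knows $T$ and communicates with the users on a public board. In round $t$, the board determines a distribution $\pi_t$ from which user $t$ draws $A_t$. With *visible arms*, $A_t$ is written on the board. With *hidden arms*, it is not.

From then on, the learner may question this user at any time, finitely often. Each answer is a bit string computed from the board, her arm, her reward and her private coins. If every user speaks only once, real-valued messages are allowed too.

**Definition 1.** A protocol is *$\epsilon$-locally private* if changing the table of one user changes the probability of every event of the final board by a factor of at most $e^\epsilon$.

**Channels.** A *channel* is a Markov kernel $Q$ from $\mathcal X$ to a standard Borel space with $Q(\cdot|x)\le e^\epsilon Q(\cdot|x')$ for all $x,x'$. It is *simple* if it has finitely many outputs and is continuous in $x$. We write $I_Q(\nu,\nu')=\mathrm{KL}(Q\nu,Q\nu')$, and $d(x,y)$ for the divergence between Bernoulli distributions. Set
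$$\theta=e^\epsilon-1,\qquad \beta=\frac{\theta}{2+\theta}=\tanh\frac\epsilon2,\qquad g(u)=\frac{1+\theta u}{2+\theta}=\frac{1-\beta}2+\beta u .$$
Randomized response turns a bit of mean $u$ into a bit of mean $g(u)$.

**Cost of a channel.** With visible arms, we set $\kappa(Q)=1$. With hidden arms, $\kappa(Q)$ is the infimum of the numbers $p\in[0,1]$ such that
$$Q(\cdot|x)=p\,Q'(\cdot|x)+(1-p)\,q(\cdot)\tag{1}$$
for some kernel $Q'$ and distribution $q$. It is the probability with which the reward must actually be consulted. For finitely many outputs it equals $1-\sum_z\inf_xQ(z|x)$. Decomposition (1) is the "privacy blanket" of Balle et al. (2019).

## 3. Lower Bound on the Regret under Local Privacy

For $m(\nu)<\mu\le\mu_{\max}$, define, with $0/0=0$,
$$\mathcal K(\nu,\mu)=\sup_Q\ \inf_{\nu'\in\mathcal D_\mu}\ \frac{I_Q(\nu,\nu')}{\kappa(Q)}.\tag{2}$$
We write $\mathcal K_{\rm vis}$ or $\mathcal K_{\rm hid}$ when the distinction matters. A protocol is *uniformly efficient* if $\mathrm{Regret}_T=o(T^\alpha)$ for every $\alpha>0$ and every problem in $\mathcal D^K$.

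**Theorem 1.** *With visible or hidden arms, every uniformly efficient $\epsilon$-locally private protocol satisfies, on every problem with $\mu^*<\mu_{\max}$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ \ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K(\nu_a,\mu^*)}.$$

The proof is in Section 6.2. The quantity $\mathcal K(\nu_a,\mu^*)$ is the largest amount of evidence, per actual play of arm $a$, that can be gathered against all distributions that would make this arm optimal.

## 4. Algorithms for Locally Private MAB

Our first algorithm attains the lower bound. The second is elementary and shows the benefit of hidden arms at a finite horizon.

### 4.1 Survey, verify, commit (SVC)

The algorithm has an integer parameter $j$. Let $\gamma=1/j$, choose $L\ge1$ with $\int(|x|-L)_+\,d\nu\le\gamma/4$ for all $\nu\in\mathcal D$, and set $c_j=(\beta\gamma/4L)^2$.

The *coarse channel* $S_j$ clips $x$ to $[-L,L]$ and outputs a bit of mean $g\big((x+L)/2L\big)$. The inequalities of Pinsker and Hoeffding give two properties.

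* **(S1)** If $m(\nu')\ge m(\nu)+\gamma$, then $I_{S_j}(\nu,\nu')\ge2c_j$.
* **(S2)** From $n_0=\lceil\log(2T)/2c_j\rceil$ outputs, the mean of an arm can be estimated within $\gamma$ with probability at least $1-1/T$.

The space $C(\mathcal D^2)\times\mathbb R$ is separable. We can therefore fix simple channels $Q_1,Q_2,\dots$ whose pairs $(I_{Q_i},\kappa(Q_i))$ are dense among those of all simple channels. Let $\mathcal Q_j=\{S_j,Q_1,\dots,Q_j\}$. For a distribution $y$ on the output set $Z_Q$ of $Q$, let
$$G_Q(y,\mu)=\min_{\nu'\in\mathcal D_\mu}\mathrm{KL}(y,Q\nu').$$

**Algorithm 1 (SVC).**

1. Play each arm $a$ through each $Q\in\mathcal Q_j$ for $\lceil\sqrt{\log T}\rceil$ rounds. Record the output frequencies $\hat y_{a,Q}$. The *leader* $\hat a$ is the arm with most ones under $S_j$.
2. Estimate the mean of $\hat a$ by (S2), and add $2\gamma$ to obtain $\bar\mu$. If $\mathcal D_{\bar\mu}$ is empty, commit to $\hat a$.
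3. For each arm $a\ne\hat a$:
   * Set $\hat G_Q=G_Q(\hat y_{a,Q},\bar\mu)$. Among the $Q\in\mathcal Q_j$ with $\hat G_Q\ge c_j$, choose one minimizing $\kappa(Q)/\hat G_Q$. If there is none, arm $a$ is not cleared.
   * Collect $n=\lceil(1+\gamma)\log T/\hat G_Q\rceil$ new outputs of $Q$ on arm $a$, with frequencies $\tilde y$. With hidden arms, use (1): with probability $\kappa(Q)$ the user plays $a$ and answers by $Q'$, and otherwise she plays $\hat a$ and answers by $q$.
   * *Clear* arm $a$ if $nG_Q(\tilde y,\bar\mu)\ge\log T+|Z_Q|\log(n+1)$.
4. If all these arms are cleared, commit to $\hat a$. Otherwise estimate every mean by (S2) and commit to the best estimate.

**Theorem 2.** *With visible or hidden arms, there is a sequence $j(T)\to\infty$, independent of the problem, for which SVC is $\epsilon$-locally private and satisfies, on every problem in $\mathcal D^K$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ \le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K(\nu_a,\mu^*)}<\infty .$$

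The proof is in Appendix I. Each user speaks once in SVC, so repeated questioning cannot improve the constant.

### 4.2 Elimination with hidden arms

Let the rewards lie in $[0,1]$, and set $\Lambda=\log(2KT^2)$.

**Algorithm 2.** Initially all arms are active and the leader is arbitrary. In cycle $n=1,2,\dots$:

1. Assign one user to each active arm $a$. With probability $\beta$, she plays $a$ and sends a bit whose mean is her reward. Otherwise she plays the leader and sends a fair bit.
2. The active arm with the highest frequency of ones becomes the leader. Arms whose frequency trails it by more than $\sqrt{2\Lambda/n}$ become inactive.

**Theorem 3.** *With hidden arms, Algorithm 2 is $\epsilon$-locally private and*
$$\mathrm{Regret}_T\le\sum_{a:\Delta_a>0}\left(\frac{8\log(2KT^2)}{\beta\Delta_a}+\frac{K}{\beta^2\Delta_a}\right)+K^2 .$$

The proof is in Appendix II. The term of order $\epsilon^{-2}$ no longer grows with $T$.

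## 5. Optimal Corruption and the Price of Local Privacy

Evaluating (2) requires an optimization over all channels. For strong privacy it can be carried out exactly.

**Theorem 4.** *If $\epsilon\le\log2$, then for all distributions $\nu,\nu'$ on $\mathbb R$,*
$$\sup_QI_Q(\nu,\nu')=\sup_{S\text{ Borel}}d\big(g(\nu(S)),g(\nu'(S))\big).$$
*For every $\epsilon>\log2$, the equality fails for some pair supported on three points.*

Kairouz et al. (2016) proved, on finite alphabets, that a binary mechanism is optimal below a threshold that depends on the pair. Kalinin and Steinberger (2025) gave an explicit threshold for the Fisher information of a Gaussian mean. We also recall, without relying on it, a recent result that on finite alphabets some optimal channel applies randomized response to blocks sorted by likelihood ratio. We need a threshold that is uniform over pairs, because (2) ranges over a nonparametric set of alternatives.

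To state the constants, define
$$U_k(p)=\max\{q\in[0,1]:d(g(p),g(q))\le k\}.$$
This is the index of the kl-UCB-CF algorithm of Gajane et al. (2018) under randomized response.

**Theorem 5.** *Let $m(\nu)<\mu<\mu_{\max}$ and $\Delta=\mu-m(\nu)$.*

**(a)** *Let $\mathcal D$ be all distributions on $[0,1]$, and let $k$ be the unique solution of*
$$\int_0^1U_k\big(\nu((s,1])\big)\,ds=\mu .\tag{3}$$
*Then $\mathcal K_{\rm vis}(\nu,\mu)\ge k$, with equality if $\epsilon\le\log2$.*

**(b)** *For unit-variance Gaussians and $\epsilon\le\log2$, with $\Phi$ the standard normal distribution function,*
$$\mathcal K_{\rm vis}(\nu,\mu)=\sup_{s\in\mathbb R}d\big(g(\Phi(s)),g(\Phi(s+\Delta))\big).$$

**(c)** *For Bernoulli rewards and every $\epsilon$,*
$$\mathcal K_{\rm vis}(\nu,\mu)=d\big(g(m(\nu)),g(\mu)\big),\qquad \mathcal K_{\rm hid}(\nu,\mu)=\frac{\mathcal K_{\rm vis}(\nu,\mu)}{\tanh(\epsilon/2)}.$$

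The channel attaining $k$ in (a) is explicit. Set
$$\psi_s(q)=d\big(g(\nu((s,1])),g(q)\big),\qquad q_s=U_k\big(\nu((s,1])\big).$$
Draw a public threshold $s$ with density
$$\omega(s)\ \propto\ \mathbf 1_{\{q_s<1\}}\big/\psi_s'(q_s),\tag{4}$$
and apply randomized response to the bit $\mathbf 1_{\{X>s\}}$.

By (c), the constant of Gajane et al. (2018) is optimal among all protocols with visible arms. Hiding the arms multiplies the optimal regret by exactly $\tanh(\epsilon/2)$. For small $\epsilon$, a gain of the same size occurs in every convex model.

**Corollary 1.** *Let $\mathcal D$ be convex, $\mu^*<\mu_{\max}$, and $\tau_a=\inf_{\nu'\in\mathcal D_{\mu^*}}\mathrm{TV}(\nu_a,\nu')$. As $\epsilon\to0$, the optimal coefficient of $\log T$ is asymptotic to*
$$\frac2{\epsilon^2}\sum_{a:\Delta_a>0}\frac{\Delta_a}{\tau_a^2}\quad\text{with visible arms},\qquad\frac1{\epsilon}\sum_{a:\Delta_a>0}\frac{\Delta_a}{\tau_a^2}\quad\text{with hidden arms}.$$

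Total variation is known to govern locally private estimation up to constants (Duchi and Ruan, 2024). The second formula does not contradict the lower bounds of Basu et al. (2019) and Ren et al. (2020), whose learners know the arm. It applies when the learner cannot find out which item was shown, for instance when items are selected from a cache on the device.

Selection on the device is standard in private contextual bandits (Zheng et al., 2020; Richard, 2026). Those works privatize the played trajectory itself, which rules out the saving. For a trusted learner, arXiv:2612.44592 studies how not publishing the actions lowers the minimax regret.

Finally, the corruption has to be learned.

**Theorem 6.** *Let $\mathcal D$ be all distributions on $[0,1]$, with visible arms. For every channel $Q$ and every $C$, there is a two-armed problem with the following property. Every uniformly efficient protocol in which each user sends one output of $Q$ has $\liminf\mathrm{Regret}_T/\log T$ at least $C$ times the optimal coefficient.*

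This covers Laplace noise, and rounding to a bit followed by randomized response. The results of this section are proved in Appendices III and IV.

## 6. Elements of Proofs

### 6.1 A least favorable prior

A channel with finitely many outputs can be written, after null outputs are discarded, as
$$Q(z|x)=w_z\big(1+\theta s_z(x)\big),\qquad w_z=\inf_xQ(z|x)>0,\quad 0\le s_z\le1.\tag{5}$$
Every probability of output $z$ lies in $[w_z,e^\epsilon w_z]$. Hence
$$|I_Q(\nu,\nu')-I_Q(\nu,\nu'')|\le e^\epsilon\|Q\nu'-Q\nu''\|_1\le2e^\epsilon\kappa(Q)\,\mathrm{TV}(\nu',\nu'').\tag{6}$$

**Lemma 1.** *The supremum in (2) is finite and is unchanged if restricted to simple channels. There is a probability measure $\Pi$ on $\mathcal D_\mu$ such that every channel satisfies*
$$\int I_Q(\nu,\nu')\,d\Pi(\nu')\le\mathcal K(\nu,\mu)\,\kappa(Q).\tag{7}$$
*If $\mathcal D$ is convex, $\Pi$ can be taken to be a point mass.*

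*Proof.* Let $k_0$ be the supremum over simple channels. It is finite by (6). For simple $Q$, the function $h_Q=I_Q(\nu,\cdot)-k_0\kappa(Q)$ is continuous on the compact set $\mathcal D_\mu$ and is not everywhere positive.

These functions form a convex set. Indeed, choosing between two channels by a coin, and reporting the coin, averages both $I_Q$ and $\kappa(Q)$. Separate this set from the open cone of strictly positive functions. The Hahn-Banach and Riesz theorems give a probability measure $\Pi$ with
$$\int I_Q(\nu,\nu')\,d\Pi(\nu')\le k_0\kappa(Q)\tag{8}$$
for all simple $Q$. If $\mathcal D$ is convex, Jensen's inequality lets us replace $\Pi$ by the point mass at its barycenter, which lies in $\mathcal D_\mu$.

Now let $Q$ be Borel with finitely many outputs. It maps $\mathcal X$ into the polytope of distributions $y$ with $w\le y\le e^\epsilon w$. Approximate it in $L^1(\nu+\int\nu'd\Pi)$ by continuous maps, and project these onto the polytope. This gives simple channels of cost at most $\kappa(Q)$. The divergence is Lipschitz on the polytope, so (8) passes to the limit.

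For a general $Q$, coarsen the output along increasing finite partitions that generate its $\sigma$-field. Coarsening does not increase the cost, and the divergences increase to $I_Q$. So (8) holds for all channels. It implies $\mathcal K(\nu,\mu)\le k_0$, and the reverse inequality is trivial. ∎

### 6.2 Proof of Theorem 1

Fix a suboptimal arm $a$ and $\mu\in(\mu^*,\mu_{\max}]$. Let $\mathbb P$ be the law of the final board $W$. For $\nu'\in\mathcal D_\mu$, let $\mathbb P'$ be its law when $\nu_a$ is replaced by $\nu'$ for all users. Let $\mathbb P^t$ be its law when this is done for user $t$ only.

The event $\{W=w\}$ is an intersection of events, one per participant, each involving only that participant's table and coins. Its probability is therefore a product with one factor per participant. This standard property was used for local privacy by Duchi and Rogers (2019) and Joseph et al. (2019). It gives
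$$\log\frac{\mathbb P(w)}{\mathbb P'(w)}=\sum_{t=1}^T\log\frac{\mathbb P(w)}{\mathbb P^t(w)},$$
where each term is bounded by $\epsilon$ in absolute value. Thus $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_t\mathrm{KL}(\mathbb P,\mathbb P^t)$.

Let $W_t$ be the board when user $t$ receives her reward, and let $p_t$ be the conditional probability of $A_t=a$ given $W_t$. So $p_t=\mathbf 1_{\{A_t=a\}}$ with visible arms, and $p_t=\pi_t(a)$ with hidden arms.

Let $R_t(\cdot|x)$ be the law of $W$ given $W_t$ and $X_{t,a}=x$, all other entries being drawn from the original problem. Since $W_t$ is independent of $X_{t,a}$, Definition 1 makes $R_t$ a channel. It does not depend on $\nu'$, and
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_t\mathbb E\big[I_{R_t}(\nu_a,\nu')\big].\tag{9}$$
If each user sends one real-valued message, let $R_t$ be the conditional law of that message. Then (9) is the chain rule.

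On $\{A_t\ne a\}$, the entry $X_{t,a}$ is never read. With hidden arms, this gives $\kappa(R_t)\le p_t$. With visible arms, $R_t$ is constant when $p_t=0$. Integrating (9) against the prior of Lemma 1 gives, in both cases,
$$\int\mathrm{KL}(\mathbb P,\mathbb P')\,d\Pi(\nu')\le\mathcal K(\nu_a,\mu)\,\mathbb E[N_a(T)].$$

The variable $Z=1-\frac1T\sum_tp_t\in[0,1]$ is a function of the board. The data-processing inequality (Garivier et al., 2019) gives
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge d(\mathbb EZ,\mathbb E'Z)\ge\mathbb E[Z]\log\frac1{\mathbb E'Z}-\log2 .$$
Arm $a$ is suboptimal under $\mathbb P$ and is the only optimal arm under $\mathbb P'$. By uniform efficiency, $\mathbb EZ\to1$ and $\mathbb E'Z=o(T^{\alpha-1})$ for all $\alpha>0$. Hence $\liminf\mathrm{KL}(\mathbb P,\mathbb P')/\log T\ge1$ for each $\nu'$. Fatou's lemma yields
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\frac1{\mathcal K(\nu_a,\mu)}.$$
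By (6) and (A2), $\mathcal K(\nu_a,\mu)\to\mathcal K(\nu_a,\mu^*)$ as $\mu\downarrow\mu^*$. Multiplying by $\Delta_a$ and summing over arms completes the proof. ∎

### 6.3 Proof outline for Theorem 2

The survey lasts $o(\log T)$ rounds. With probability tending to one, it finds an optimal leader and a nearly optimal channel for every other arm. Verification then costs the amount given by Theorem 1. Whatever the survey returns, a wrong commitment has probability $O(1/T)$.

### 6.4 Proof outline for Theorem 4

Among the pairs whose best one-bit divergence is at most $k$, one is the most informative: the pair whose power curve is $U_k$. This construction is in the spirit of Huber and Strassen (1973). We then exhibit a dual solution, for this pair, of the linear program of Kairouz et al. (2016). Checking it reduces to one set besides the threshold sets. That set gives the condition $e^\epsilon\le2$.

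## 7. Conclusion

Formula (2) is the optimal constant of locally private bandits, over all arm-selection rules and all private mechanisms. The optimal mechanism has to be learned, and for bounded rewards with visible arms and $\epsilon\le\log2$ it is a single randomized comparison with a threshold. Hiding the arm lowers the coefficient of $\log T$ from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

Several questions remain. SVC knows the horizon, and we bound neither its second-order term nor its running time. An anytime index policy based on (3) and (4) would be more practical. For non-binary rewards, our constant remains a variational formula when $\epsilon>\log2$ or the arms are hidden.

## Appendix I. Proof of Theorem 2

Given the board and her table, each user sends one message of law $Q(\cdot|X_{t,a})$, where the board determines $Q$ and $a$. So SVC is private.

Fix $j$, and consider problems whose nonzero gaps are at least $4\gamma$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $T\to\infty$ and are uniform over these problems. The gaps are bounded by (A1). Step 1 lasts $O(\sqrt{\log T})$ rounds. Since $\hat G_Q\ge c_j$, commitment always occurs within $O(\log T)$ rounds.

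**Wrong commitment.** Suppose that $\hat a$ is suboptimal and that the estimate of Step 2 is within $\gamma$. Then $\bar\mu\le\mu_{\hat a}+3\gamma\le\mu^*$, so an optimal arm $a$ has $\nu_a\in\mathcal D_{\bar\mu}$. Clearing it requires
$$n\,\mathrm{KL}(\tilde y,Q\nu_a)\ge\log T+|Z_Q|\log(n+1).$$
The method of types gives $\mathbb P\big(n\,\mathrm{KL}(\tilde y,Q\nu_a)\ge x\big)\le(n+1)^{|Z_Q|}e^{-x}$ (Cover and Thomas, 2006, Theorem 11.2.1). So this arm is cleared with probability at most $1/T$.

The fallback in Step 4 errs with probability at most $K/T$. In total, a wrong commitment has probability at most $(K+2)/T$ and contributes $O(1)$ to the regret.

**Cost of verification.** For $Q\in\mathcal Q_j$, the entries of $Q\nu'$ are bounded away from zero. Hence $G_Q(y,\mu)$ is bounded and uniformly continuous in $y$, uniformly in $\mu$. By Hoeffding's inequality and (S2), the following hold with probability $1-o(1)$:

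* $\hat a$ is optimal and $\bar\mu\ge\mu^*+\gamma$;
* if Step 3 is reached, $\hat G_Q=G_Q(Q\nu_a,\bar\mu)+o(1)$ for all $a$ and $Q$.

The complementary event contributes $o(\log T)$ before commitment.

On the good event, (S1) shows that for large $T$ the channel $S_j$ is eligible in Step 3, for every arm. The selected channel has $\hat G_Q\ge c_j$, and $n$ is of order $\log T$. With conditional probability $1-o(1)$, we thus have $G_Q(\tilde y,\bar\mu)=(1+o(1))\hat G_Q$, and so
$$nG_Q(\tilde y,\bar\mu)\ge(1+\gamma-o(1))\log T.$$
All arms are then cleared. The fallback therefore contributes $o(\log T)$.

For a suboptimal arm $a$, define
$$C_{a,j}=\min\left\{\frac{\kappa(Q)}{G_Q(Q\nu_a,\mu^*)}:\ Q\in\mathcal Q_j,\ G_Q(Q\nu_a,\mu^*)\ge2c_j\right\}.$$
By (S1), $C_{a,j}\le1/(2c_j)$. Since $G_Q$ is nondecreasing in $\mu$, every channel in this minimum is eligible on the good event, with $\hat G_Q\ge(1-o(1))G_Q(Q\nu_a,\mu^*)$.

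Plays of the leader cost nothing on that event. So the expected regret of verifying arm $a$ is
$$\Delta_a\kappa(Q)n\le\Delta_a\big((1+\gamma)C_{a,j}+o(1)\big)\log T.$$

**Choice of $j$.** It follows that there is an increasing sequence of integers $T_j$ such that, for all $T\ge T_j$ and all problems with nonzero gaps at least $4/j$,
$$\frac{\mathrm{Regret}_T}{\log T}\le\Big(1+\frac1j\Big)\sum_{a:\Delta_a>0}\Delta_aC_{a,j}+\frac1j .$$
Take $j(T)=\max\{j:T_j\le T\}$, with $j(T)=1$ for $T<T_1$. Every fixed problem eventually meets the condition on the gaps.

By (S1), $\mathcal K(\nu_a,\mu^*)>0$. Lemma 1, the density of the $Q_i$ and $c_j\to0$ give $\limsup_jC_{a,j}\le1/\mathcal K(\nu_a,\mu^*)$. ∎

## Appendix II. Proof of Theorem 3

Given her table, a user assigned to arm $a$ sends a bit of mean $g(X_{t,a})$, which is private. The messages for arm $a$ are independent bits of mean $g(\mu_a)$. A round assigned to $a$, with leader $b$, has conditional expected regret at most $\beta\Delta_a+\Delta_b$, and also at most $1$.

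With probability at least $1-1/T$, for all $a$ and $n\le T$, the frequency of the first $n$ messages is within $\sqrt{\Lambda/2n}$ of $g(\mu_a)$. The complementary event contributes at most $1$.

On the good event, a fixed optimal arm stays active, and arm $a$ is assigned at most $8\Lambda/(\beta\Delta_a)^2+1$ times. Its terms $\beta\Delta_a$ sum to at most $8\Lambda/(\beta\Delta_a)+1$.

On the same event, arm $a$ leads during cycle $n+1$ only if its first $n$ messages contain at least as many ones as those of the optimal arm. By Hoeffding's inequality, this has probability at most $e^{-n\beta^2\Delta_a^2}$. A cycle has at most $K$ rounds, so arm $a$ costs, as leader, at most
$$K\Delta_a\sum_{n\ge0}e^{-n\beta^2\Delta_a^2}\le K+\frac K{\beta^2\Delta_a}.$$
Summing over at most $K-1$ arms gives the bound. ∎

## Appendix III. Proof of Theorem 4

**Notation.** For $y,y'>0$, let
$$\phi(y,y')=y\log\frac y{y'}-y+y'=\max_{r>0}\{y\log r+(1-r)y'\}=\int_0^1\frac{(1-t)(y-y')^2}{y'+t(y-y')}\,dt.\tag{10}$$
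For a pair of distributions $(P,P')$ and a function $0\le s\le1$, write $\phi(s)=\phi(1+\theta Ps,1+\theta P's)$, where $Ps=\int s\,dP$. Sets are identified with their indicators. For a channel of the form (5), with $\bar w=\sum_zw_z$,
$$I_Q(P,P')=\sum_zw_z\phi(s_z),\qquad\sum_zw_zs_z\equiv\frac{1-\bar w}\theta.\tag{11}$$

Let $\sigma=2+\theta$. The arguments of $\phi(S)$ lie in $[1,1+\theta]$, where $y(\sigma-y)\ge1+\theta$. The integral in (10) therefore gives
$$\phi(S^c)\le(1+\theta)\phi(S),\qquad\frac{\phi(S)+\phi(S^c)}{\sigma}=d\big(g(PS),g(P'S)\big)\le\frac{\theta^2(PS-P'S)^2}{2(1+\theta)}.\tag{12}$$

Fix $0<k<d(g(0),g(1))$ and write $U=U_k$. Since $d$ is jointly convex, $U$ is concave. It increases from $U(0)\in(0,1)$ and first reaches $1$ at some $p_1\in(0,1)$. On $[0,p_1]$ it satisfies $U(p)>p$ and $d(g(p),g(U(p)))=k$, and it is smooth there by the implicit function theorem.

**Lemma 2.** *Let $\theta\le1$. Let $P$ be uniform on $[0,1]$, and let $P'$ have distribution function $U$, with an atom at $0$. Then $I_Q(P,P')\le k$ for every channel $Q$.*

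*Proof.* Split $[0,1]$ into $A=\{0\}$, $J=(0,p_1]$ and $B=(p_1,1]$. Call the sets $[0,p]$ and $(p,1]$ with $0\le p\le p_1$ *tight*. A tight set has $\phi(S)+\phi(S^c)=\sigma k$, so (12) gives
$$k\le\phi(S)\le(1+\theta)k.$$
Put $\alpha=\theta U(0)$ and $b=\theta(1-p_1)$. Applying the last inequality of (12) to $A$ and to $B$ gives
$$\alpha b\ge2(1+\theta)k.\tag{13}$$

*Step 1: the dual solution.* Define a signed measure $\rho$ by $\rho([0,p])=\phi([0,p])-k$ for $p\le p_1$, and spread the mass $\phi(B)-k$ uniformly on $B$. Then
$$\rho([0,1])=\theta k,\qquad\phi(S)-\rho(S)=k\ \text{ for tight }S,\qquad0\le\rho(A),\rho(B)\le\theta k .$$
We claim that
$$\phi(s)\le k+\rho s\qquad\text{for all }0\le s\le1.\tag{14}$$
Together with (11), this gives $I_Q(P,P')\le k\bar w+\theta k(1-\bar w)/\theta=k$ for finitely many outputs. General channels follow by coarsening the output, as in Lemma 1.

*Step 2: the density of $\rho$ on $J$.* Let
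$$r_-(p)=\frac{1+\theta p}{1+\theta U(p)}<1<r_+(p)=\frac{1+\theta(1-p)}{1+\theta(1-U(p))},$$
and let $h_p(r)=\log r+(1-r)U'(p)$. Differentiating $\phi([0,p])=\sigma k-\phi((p,1])$ shows that the density of $\rho$ is
$$\theta h_p(r_-(p))=\theta h_p(r_+(p)).$$
Since $h_p$ is strictly concave, it exceeds this common value exactly on $(r_-,r_+)$. Its derivative is positive at $r_-$ and negative at $r_+$, so $r_-U'<1<r_+U'$.

The derivatives of $r_-$ and $r_+$ have the signs of $1-r_-U'$ and $r_+U'-1$. Both functions are therefore increasing. Moreover,
$$1-r_-(p_1)=\frac b{1+\theta},\qquad\log r_+(0)=\log\frac{1+\theta}{1+\theta-\alpha}\ge\frac\alpha{1+\theta}.\tag{15}$$

*Step 3: reduction to one set.* Given $s$, let $r$ attain the maximum in (10) for $\phi(s)$. Consider the signed measure
$$\lambda=\theta\big((\log r)P+(1-r)P'\big)-\rho .$$
If $S$ maximizes $\lambda(S)$, then
$$\phi(s)-\rho s=\log r+1-r+\lambda s\le\log r+1-r+\lambda(S)\le\phi(S)-\rho(S).$$

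On $J$, the density of $\lambda$ is positive exactly where $r_-(p)<r<r_+(p)$. On $B$ it is constant. We also have
$$\lambda(A)=(1-r)\alpha-\rho(A),\qquad\lambda(B)=b\log r-\rho(B).$$
There are three cases.

* If $r\le r_-(p_1)$, then (13) and (15) give $\lambda(A)\ge2k-\theta k\ge0$, while $\lambda(B)\le0$. The positive part of $J$ is an initial segment. So $S$ can be taken tight.
* If $r\ge r_+(0)$, then likewise $\lambda(B)\ge0\ge\lambda(A)$. The positive part of $J$ is a final segment. Again $S$ can be taken tight.
* Otherwise all of $J$ is positive. At most one of $\lambda(A)$ and $\lambda(B)$ is positive, since this requires $r<1$ and $r>1$ respectively. So $S$ can be taken tight or equal to $J$.

It remains to show that $\phi(J)-\rho(J)\le k$.

*Step 4: the set $J$.* Write $\ell(S)$ for the term $y\log(y/y')$ of $\phi(S)$. The linear terms of $\phi$ cancel over any partition. Since $A$ and $B$ are tight,
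$$\ell(A)=\sigma k-(1+\theta)\log r_+(0),\qquad\ell(B)=\sigma k-(1+\theta-b)\log r_-(p_1).$$
Directly, $\ell(J)=(1+\theta-b)\big(\log r_-(p_1)+\log r_+(0)\big)$. Adding these and using (13) and (15),
$$\phi(A)+\phi(J)+\phi(B)=2\sigma k-b\log r_+(0)\le2\sigma k-2k.$$
Since $\rho(J)=\sigma k-\phi(A)-\phi(B)$, we obtain
$$\phi(J)-\rho(J)\le\sigma k-2k=\theta k\le k .$$
This proves (14). ∎

**The equality in Theorem 4.** Let $k$ be the right-hand side. Randomized response applied to $\mathbf 1_S$ shows that the left-hand side is at least $k$.

Suppose that $0<k<d(g(0),g(1))$. Every set satisfies $\nu'(S)\le U(\nu(S))$. Integrating over level sets and using concavity, every test $0\le s\le1$ satisfies $\nu's\le U(\nu s)$. For the pair $(P,P')$, the test $\mathbf 1_{[0,p]}$ has size $p$ and power $U(p)$.

Blackwell's theorem (1953) states that if one pair has at least the power of another at every size, then a Markov kernel maps the first pair to the second. So some kernel maps $(P,P')$ to $(\nu,\nu')$. Following this kernel by $Q$ gives a channel, and Lemma 2 yields $I_Q(\nu,\nu')\le k$.

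If $k=0$, then $\nu=\nu'$. If $k=d(g(0),g(1))$, apply the previous case to $\nu$ and $(1-t)\nu'+t\nu$, and let $t\downarrow0$.

**Sharpness.** Take $\nu=(0,1-t,t)$ and $\nu'=(t,1-t,0)$, with $t\to0$. The best one-bit divergence is asymptotic to $\theta^2t^2/(2+2\theta)$. The channel $Q(z|x)=(1+\theta\mathbf 1_{\{z=x\}})/(3+\theta)$ gives a divergence asymptotic to $\theta^2t^2/(3+\theta)$. This is larger when $\theta>1$. ∎

## Appendix IV. Proofs of Theorem 5, Corollary 1 and Theorem 6

**Theorem 5(a).** Write $\bar F(s)=\nu((s,1])$. The left-hand side of (3) is continuous in $k$. It equals $m(\nu)$ at $k=0$ and $1$ at $k=d(g(0),g(1))$, and it increases strictly until it reaches $1$. So (3) has a unique solution, strictly between these values.

The density (4) is well defined. Indeed, $\{s:q_s<1\}$ has positive measure because $\mu<1$. On this set $\psi_s(q_s)=k$, and convexity gives $k\le\psi_s'(q_s)<\infty$.

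Let $Q$ be the channel defined by (4), and let $c>0$ be the constant value of $\omega(s)\psi'_s(q_s)$ on this set. For $\nu'\in\mathcal D_\mu$, convexity of $\psi_s$ gives
$$I_Q(\nu,\nu')=\int\omega(s)\,\psi_s\big(\nu'((s,1])\big)\,ds\ge k+c\int_{\{q_s<1\}}\big(\nu'((s,1])-q_s\big)\,ds .$$
The last integrand is nonpositive where $q_s=1$. The last integral is therefore at least $m(\nu')-\mu\ge0$. Hence $\mathcal K_{\rm vis}\ge k$.

For the converse, let $x(p)$ be the length of $\{s\in[0,1]:\bar F(s)\ge p\}$. This quantile map sends the distribution $P$ of Lemma 2 to $\nu$. By Fubini's theorem, it sends $P'$ to a distribution $\nu'$ with mean $\int_0^1U_k(\bar F(s))\,ds=\mu$. If $\epsilon\le\log2$, Lemma 2 gives $I_Q(\nu,\nu')\le k$ for every $Q$. ∎

**Theorem 5(b).** Randomized response applied to $\mathbf 1_{\{X>m(\nu)-s\}}$ has divergence at least $d(g(\Phi(s)),g(\Phi(s+\Delta)))$ against every mean at least $\mu$. This gives the lower bound.

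For the upper bound, apply Theorem 4 with $\nu'=\mathcal N(\mu,1)$. Since $g(1-u)=1-g(u)$, we may pass to complements and assume $\nu'(S)\ge\nu(S)$. If $\nu(S)=\Phi(s)$, the Neyman-Pearson lemma gives $\nu'(S)\le\Phi(s+\Delta)$. ∎

**Theorem 5(c).** Here $\mathcal X=\{0,1\}$. Let $k=d(g(m(\nu)),g(\mu))$. Randomized response has divergence at least $k$ against all of $\mathcal D_\mu$, and its hidden cost is $\beta$. This gives both lower bounds.

For the upper bounds, let $\nu'$ have mean $\mu$, and take $Q$ of the form (5). Each $s_z$ vanishes at one of the two inputs. As $\phi(\cdot)$ is convex and vanishes at $s=0$,
$$\phi(s_z)\le s_z(0)\phi(\{0\})+s_z(1)\phi(\{1\}).$$
By (11) and (12), $I_Q(\nu,\nu')\le(1-\bar w)k/\beta$. Hence $\mathcal K_{\rm hid}\le k/\beta$.

Also $s_z(0)+s_z(1)\le1$, so (11) gives $2(1-\bar w)/\theta\le\bar w$. This means $1-\bar w\le\beta$, and so $\mathcal K_{\rm vis}\le k$. ∎

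**Corollary 1.** Fix a suboptimal arm and write $\tau=\tau_a$. Let $\nu'$ be the least favorable distribution from Lemma 1, for the cost under consideration. Apply randomized response to a set attaining $\mathrm{TV}(\nu_a,\nu')\ge\tau$. By Pinsker's inequality, this channel has divergence at least $2\beta^2\tau^2$, and its hidden cost is at most $\beta$. So (7) gives
$$\mathcal K_{\rm vis}\ge2\beta^2\tau^2,\qquad\mathcal K_{\rm hid}\ge2\beta\tau^2 .$$

For $\epsilon\le\log2$, Theorem 4 and (12) give $\mathcal K_{\rm vis}\le\theta^2\tau^2/(2+2\theta)$.

For hidden arms, take any $\nu'\in\mathcal D_{\mu^*}$, and let $v=\mathrm{TV}(\nu_a,\nu')$. By (10),
$$\phi(s)\le\frac{\theta^2}2(\nu_as-\nu's)^2\le\frac{\theta^2v}2\int s\,d|\nu_a-\nu'| .$$
Then (11) gives $I_Q(\nu_a,\nu')\le\theta v^2(1-\bar w)$, so $\mathcal K_{\rm hid}\le\theta\tau^2$.

Since $\theta\sim\epsilon$ and $\beta\sim\epsilon/2$, we obtain $\mathcal K_{\rm vis}\sim\epsilon^2\tau^2/2$ and $\mathcal K_{\rm hid}\sim\epsilon\tau^2$. Theorems 1 and 2 complete the proof. ∎

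**Theorem 6.** Let $x_i=1-2^{-i}$. The densities of $Q(\cdot|x_i)$ with respect to $Q(\cdot|0)$ lie in $[e^{-\epsilon},e^\epsilon]$, so a subsequence converges weakly in $L^2$. By Mazur's lemma, there are finitely supported distributions $\nu^{(n)}$ on $\{x_i:i\ge n\}$ such that the densities of $Q\nu^{(n)}$ converge in $L^2$. Bounding the divergence by the $\chi^2$ divergence shows that
$$I_Q(\nu^{(n)},\nu^{(n')})\to0\qquad\text{as }n,n'\to\infty .$$

Fix $\eta>0$, and choose $n$ so that this quantity is at most $\eta$ for all $n'\ge n$. Let $\bar x<1$ be the largest point in the support of $\nu^{(n)}$. Take $\nu_2=\nu^{(n)}$, and let $\nu_1$ be the point mass at $\mu^*=(1+\bar x)/2$.

For large $n'$, the mean of $\nu^{(n')}$ exceeds $\mu^*$. With this alternative, (9) is at most $\eta\,\mathbb E[N_2(T)]$. The argument of Section 6.2 then gives
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ge\frac{\Delta_2}{\eta}$$
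for every uniformly efficient protocol that uses $Q$.

On the other hand, every distribution on $[0,1]$ with mean at least $\mu^*$ puts mass at least $1/2$ above $\bar x$, where $\nu_2$ has none. Randomized response applied to $\mathbf 1_{\{X>\bar x\}}$ shows that
$$\mathcal K_{\rm vis}(\nu_2,\mu^*)\ge d(g(0),g(1/2)).$$
Taking $\eta=d(g(0),g(1/2))/C$ completes the proof. ∎
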